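# Minimax order selection from one Gaussian record: one channel versus several

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Least squares AR or ARX models of orders $0,\dots,P$ are fitted to $N$ samples of a $q$-channel stationary Gaussian process whose spectral density is bounded above and away from zero. One model is to be selected for prediction on an independent record. Its regret is its excess loss over the best fitted model.

Let $N^{\varepsilon}\le P\le N^{1-\varepsilon}$. If $q\ge2$, every selection rule has worst-case regret at least of order $P/N$, which is what one gets by always taking the largest structure. If $q=1$, an explicit new rule does better by a power of $N$, uniformly and without any smoothness of the spectrum.

For $P\le N^{1/2-\varepsilon}$, predictors of bounded gain and spectra of Sobolev smoothness $\alpha\in[0,\frac12]$, we determine the minimax regret up to a factor $N^{o(1)}$. It is $\sqrt P/N$ for $q=1$ and $(\sqrt P+PN^{-2\alpha})/N$ for $q\ge2$. The latter rate is attained by the second cross-validation criterion of Janssen, Stoica, Söderström and Eykhoff with three blocks.

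## 1. INTRODUCTION

A model structure is chosen on the data at hand, but the model is used on other data. When no candidate contains the system, the gap between the two losses is governed by the covariance of the score rather than by the number of parameters (Takeuchi, 1976). Cross-validation is attractive because it appears to measure this gap directly.

Stoica et al. (1986) derived two block cross-validation criteria for single-output systems, and Janssen et al. (1987) extended them to multivariable systems. The latter report ends with two questions. How should the number of blocks be chosen? And can subdivisions of one record guarantee a nearly optimal model for a different record?

The positive results known to us rest on short memory or on nearly correct specification. Shibata (1980) and Ing and Wei (2005) prove the efficiency of AIC for a fixed autoregression with summable coefficients. Hsu et al. (2019) estimate the penalty of misspecified models from truncated autocovariance sums. Burman et al. (1994) separate estimation and validation data by a gap, and Bergmeir et al. (2018) use uncorrelated residuals.

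On the negative side, Atanasov et al. (2024) show that generalized cross-validation fails for correlated samples, and Li (2026) gives trade-offs for splitting schemes. These results concern particular kinds of procedures. Pötscher (2002) proves that no procedure estimates a spectral density at a point uniformly well, already for one channel. The penalty considered here is an integral over frequency, and it behaves differently.

The aim of this study is to find out what *any* rule can guarantee, for Gaussian data and least squares AR and ARX structures with bounded spectra. The answer depends on the number of measured channels.

- With two or more channels, there are two families of systems that generate exactly the same data distribution but call for opposite decisions. In the worst case, no rule then improves on the largest structure by more than a constant factor. A continuation of the record by any fixed multiple of its length does not help.
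- With one channel, the penalty can be estimated however long the memory is. The cross-validation criteria with a fixed number of blocks do not achieve this, and neither does AIC.
- Under the additional restrictions stated in the abstract, we obtain the minimax rates. Three blocks are rate-optimal for several channels.

The paper is organized as follows. Section 2 states the assumptions. Section 3 presents two selection rules and bounds their regret. Section 4 gives the lower bounds and the minimax rates, and section 5 contains concluding remarks. Appendix A lists the standard results that we use. The proofs are in appendix B.

### SOME NOTATIONAL CONVENTIONS

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for the corresponding real inner product, and $\|\cdot\|$ for the operator norm. Functions of $z=e^{i\omega}$ are integrated against $d\omega/2\pi$. Their norms are $\|h\|_r=(\int|h|^r)^{1/r}$ and $\|h\|_\infty=\sup\|h\|$. The coefficient of $z^u$ in $h$ is $h[u]$. A polynomial $A$ acts as a filter by $(Ay)(t)=\sum_jA[j]y(t-j)$.

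The Fejér kernel $K_n$ has coefficients $w_n(u)=(1-|u|/n)_+$. The de la Vallée Poussin kernel $\mathcal V_n=2K_{2n}-K_n$ has coefficients equal to 1 for $|u|\le n$.

We write $X\prec x$, or $X=O_\prec(x)$, if for all $\eta,D>0$ we have $\Pr(|X|>N^\eta x)\le N^{-D}$ for large $N$. This is always meant uniformly over the systems and orders under discussion. Positive constants $c,C$ depend only on fixed parameters. Throughout,
$$\delta=\sqrt{P/N}.$$

## 2. PRELIMINARIES AND BASIC ASSUMPTIONS

The measured signal is $y(t)\in\mathbb R^q$, $t=1-P,\dots,N$. Its first $d\ge1$ components are the outputs $Hy(t)$, where $H=[I_d\ \,0]$. Any remaining components are inputs, and feedback is allowed. Both $q$ and $d$ are fixed. A system with one input and one output thus has $q=2$.

For $0\le p\le P$, the structure of order $p$ predicts $Hy(t)$ linearly from
$$\varphi_p(t)=[y(t-1)^T,\dots,y(t-p)^T]^T .$$
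It is fitted by least squares on $t=1,\dots,N$. Let $\hat A_p$ be the fitted residual filter, so that $\hat A_p[0]=H$, and put
$$G_p=\frac1N\sum_t\varphi_p(t)\varphi_p(t)^T,\qquad V_p=\frac1N\sum_t|(\hat A_py)(t)|^2 .$$

Let $c(u)=Ey(t+u)y(t)^T$ and $F(z)=\sum_uc(u)z^u$. The loss of the fitted model on an independent record is
$$R_p=\int\operatorname{tr}\hat A_pF\hat A_p^* .$$
A rule is a possibly randomized function $\hat p$ of the data. Its regret is
$$\operatorname{Reg}(\hat p)=R_{\hat p}-\min_{p\le P}R_p .$$

We denote by $A_p$ the residual filter of the best predictor of order $p$, and by $J_p$ its loss. The largest gain is $B=\max_{p\le P}\|A_p\|_\infty$.

**Assumption 1.** The process is stationary and Gaussian with zero mean, and $aI\le F\le bI$ for fixed $0<a<1<b$.

**Assumption 2.** $N^\varepsilon\le P\le N^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

These two assumptions hold throughout. The next one is used only where stated.

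**Assumption 3.** For fixed $\alpha\in[0,\frac12]$, $K>0$ and $B_0>1$,
$$\sum_{u\ne0}|u|^{2\alpha}|c(u)|^2\le K,\qquad B\le B_0 .$$

Let $\mathcal S_\alpha$ be the class defined by assumptions 1 and 3. The *worst-case regret* of a rule over a class is the supremum of $E\min(1,\operatorname{Reg})$. Its infimum over all rules, for the class $\mathcal S_\alpha$, is denoted by $\mathcal M_\alpha$.

**Remark 2.1.** Under assumption 1, sample covariances converge at the rate $N^{-1/2}$, uniformly over the class. It is therefore a uniform Gaussian version of assumption 4 of Janssen et al. (1987). No candidate needs to contain the system. The case $\alpha=0$ imposes no rate of decay on the covariances.

## 3. TWO SELECTION RULES

### 3.A Cross-validation with three blocks

Let $N=km$, and divide the record into consecutive blocks $I_1,\dots,I_k$ of length $m$. Put
$$W_j=\sum_{t\in I_j}\varphi_p(t)(\hat A_py)(t)^T,\qquad Q_p=\frac1{N^2}\sum_{j=1}^k\operatorname{tr}W_j^TG_p^{-1}W_j .$$
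For least squares, the criteria (3.5) and (3.20) of Janssen et al. (1987) become
$$C_1(p)=V_p+2Q_p,\qquad C_2(p)=V_p+kQ_p. \tag{3.1}$$

**Three-block rule.** Take $k=3$ and minimize $C_2(p)$.

**Theorem 3.1.** Let assumptions 1–3 hold, with $N$ divisible by 3. For every $q$, the three-block rule satisfies
$$\operatorname{Reg}\prec\frac{\sqrt P+PN^{-2\alpha}}N+\delta^3 .$$

*Proof:* See appendix B.

**Remark 3.1.** The matrices $W_j$ sum to zero, which costs a factor $(k-1)/k$ in $Q_p$. The correct multiplier of $Q_p$ is therefore $2k/(k-1)$, and this equals $k$ only for $k=3$. Corrections of this kind for independent data are due to Burman (1989) and Arlot (2008).

### 3.B A rule for one channel

Let $q=1$. Put $Y_n(z)=\sum_{t=1}^ny(t)z^t$ and $\ell=\lceil\sqrt{NP}\,\rceil$. We compare the squared periodogram of the record with that of the record without its last $\ell$ samples:
$$\hat\Omega=\frac{|Y_N|^4-|Y_{N-\ell}|^4}{2\ell(2N-\ell)} . \tag{3.2}$$
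With $\psi=[z,\dots,z^p]^T$, define
$$\hat g_p=(\psi^*G_p^{-1}\psi)|\hat A_p|^2+\operatorname{Re}\big\{(\psi^TG_p^{-1}\psi)(\hat A_p^*)^2\big\}, \tag{3.3}$$
$$C_3(p)=V_p+\frac2N\int\hat g_p\hat\Omega . \tag{3.4}$$

**One-channel rule.** Minimize $C_3(p)$.

The rule uses none of the constants in the assumptions.

**Theorem 3.2.** Let $q=1$, and let assumptions 1 and 2 hold. Then the one-channel rule satisfies
$$\operatorname{Reg}\prec\frac{B\sqrt P}N+\delta^3 .$$
Moreover, $B\le CP^{1/2-\kappa}$ for some $\kappa=\kappa(a,b)>0$. Hence its worst-case regret over all systems satisfying assumption 1 is $O(N^{-\kappa'}P/N)$ for some $\kappa'>0$.

*Proof:* See appendix B.

**Remark 3.2.** Estimating $\int F^2$ from a squared periodogram is classical (Milhøj, 1981; Deo and Chen, 2000). That statistic weights $c(u)^2$ by $w_N(u)^2$, whereas the penalty requires $w_N(u)$. The two differ when the memory is comparable with $N$. The difference quotient (3.2) supplies the correct weight.

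## 4. LOWER BOUNDS AND MINIMAX RATES

The obstruction for several channels can be seen at a single frequency.

**Example 4.1.** Let $x$ be uniform on the unit sphere of $\mathbb R^3$, let $r>0$, and put
$$D^{(1)}=r\begin{bmatrix}x_3&0\\0&x_3\end{bmatrix},\qquad D^{(2)}=r\begin{bmatrix}x_3&x_1-ix_2\\x_1+ix_2&-x_3\end{bmatrix}. \tag{4.1}$$
For a unit vector $v\in\mathbb C^2$, the number $v^*D^{(2)}v/r$ is the projection of $x$ on a unit vector of $\mathbb R^3$. By Archimedes' theorem it is uniform on $[-1,1]$, as is $x_3$. Thus
$$v^*D^{(1)}v\ \text{ and }\ v^*D^{(2)}v\ \text{ have the same law for every }v. \tag{4.2}$$
However, the pair $(E\operatorname{tr}D^2,\ E(\operatorname{tr}D)^2)$ equals $(\frac23r^2,\frac43r^2)$ in the first case and $(2r^2,0)$ in the second.

When such a perturbation is added to the spectrum independently at each Fourier frequency, the first moment in this pair acts as predictable signal. The second acts as estimation noise. The data reveal their sum, while the choice of structure depends on their difference.

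**Theorem 4.1.** Let $q\ge2$ and $N^{4\alpha+\varepsilon}\le P\le N^{1-4\alpha-\varepsilon}$. Then, for large $N$,
$$\mathcal M_\alpha\ge c\,PN^{-1-2\alpha}.$$
The bound remains true for rules that may inspect $y(t)$ up to time $LN$, for any fixed $L\ge1$. The constant rule $\hat p=P$ has worst-case regret at most $CP/N$ under assumptions 1 and 2. In particular, $\mathcal M_0$ is of exact order $P/N$.

*Proof:* See appendix B.

**Remark 4.1.** It is known that mixtures over covariance matrices need not be identifiable in dimension two or more (see Letac and Massam, 2020). Comparing two mixtures is also a standard way to obtain lower bounds (Tsybakov, 2009). What is needed here is a pair of mixtures of stationary processes, with bounded spectra, that reverses the ranking of the fitted models.

**Theorem 4.2.** Let $N^\varepsilon\le P\le N^{1/2-\varepsilon}$, with $N$ divisible by 3. Then
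$$\mathcal M_\alpha=N^{o(1)}\times\begin{cases}\sqrt P/N,&q=1,\\[2pt] (\sqrt P+PN^{-2\alpha})/N,&q\ge2.\end{cases}$$
These rates are attained by the one-channel rule and the three-block rule, respectively. If an independent record of the same length is available, minimizing the mean squared residual on it gives $\operatorname{Reg}\prec\sqrt P/N$ on $\mathcal S_\alpha$, for every $q$.

*Proof:* See appendix B.

So, for one channel, a single record achieves the rate of validation on a new experiment. For several channels it does not, once $P$ exceeds $N^{4\alpha}$ by a power of $N$.

**Theorem 4.3.** Let $k\ge2$ be fixed, let $k$ divide $N$, and let $P^{1+2\alpha}=o(N)$. The worst-case regret over $\mathcal S_\alpha$ is at least $cP/N$ for the following criteria:

(a) $C_1$, and $C_2$ with $k\ne3$, for every $q$ and $\alpha$;

(b) $C_2$ with $k=3$, and Akaike's criterion $\log V_p+2p/N$, when $q=1$ and $\alpha=0$.

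*Proof:* See appendix B.

## 5. CONCLUDING REMARKS

For Gaussian data and least squares AR and ARX structures, we have answered both questions of Janssen et al. (1987) in the minimax sense. Under the conditions of theorem 4.2, three blocks are rate-optimal for several channels. For rough spectra, the loss relative to validation on a new experiment is then unavoidable for every method. For one channel it can be avoided.

These are worst-case statements. The systems in theorem 4.1 depend on $N$ and have covariances extending over the whole record. The theorem therefore does not conflict with efficiency results for a fixed system of short memory.

The one-channel rule relies on Gaussian fourth moments. We have not treated non-Gaussian data, nonlinearly parametrized structures, or the sharp rate for $P>\sqrt N$ and $q=1$.

## APPENDIX A: Some results on Gaussian and trigonometric polynomials

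**(A.1)** A polynomial $X$ of bounded degree in Gaussian variables satisfies $E|X|^r\le C_r(EX^2)^{r/2}$ (Janson, 1997). Hence $X-EX\prec(\operatorname{Var}X)^{1/2}$. If the Gaussian vector has covariance at most $bI$, the Poincaré inequality gives $\operatorname{Var}X\le bE|\nabla X|^2$.

**(A.2)** The supremum of a trigonometric polynomial of degree $n$ is at most twice its maximum on a grid of $Cn$ points. Pointwise bounds $\prec$ therefore extend to suprema. In particular, the Fourier sum of $n\le CN$ consecutive samples of $y$ has supremum $\prec\sqrt n$.

**(A.3)** Let $I$ consist of $n$ consecutive instants, and let $\xi$ be the centred version of $n^{-1}\sum_{t\in I}(Uy)(t)(Ay)(t)^T$. Put
$$h_1=\operatorname{tr}UFU^*,\qquad h_2=\operatorname{tr}AFA^*,\qquad h_3=UFA^* .$$
The Gaussian fourth moment formula gives
$$nE|\xi|^2=\sum_uw_n(u)\big\{h_1[u]h_2[u]+\langle h_3[u],h_3[-u]\rangle\big\}.$$
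Take $U$ and $A$ to be rows. The first sum is $\int h_2(K_n*h_1)$, and the second is at most $\|h_3\|_2^2$. Therefore
$$\operatorname{Var}\xi\le C\|A\|_2^2\|U\|_\infty^2/n .$$

**(A.4)** The Dirichlet kernel of degree $n\ge2$ has $L^1$ norm $O(\log n)$. Also, $\int K_N(\omega)\min(1,P|\omega|)\le C(P/N)\log N$. The projection $\Pi$ onto the powers $z,\dots,z^p$ is bounded on $L^4$ uniformly in $p$. See Zygmund (1959).

**(A.5)** Let $X$ be a seminorm of a collection of independent, uniformly bounded random vectors, with Euclidean Lipschitz constant $\lambda$. Then $X-(EX^2)^{1/2}$ has sub-Gaussian tails on the scale $\lambda$ (Talagrand, 1995).

## APPENDIX B: Proofs

Put $\Sigma_p=EG_p$, so that $aI\le\Sigma_p\le bI$. Since $a\|A_p\|_2^2\le J_p\le db$, we have $\|A_p\|_2\le C$ and $B\le C\sqrt P$. Below, $I$ is either the whole record or one of a fixed number of blocks, and $n=|I|$.

**Lemma B.1.**

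(a) The sample covariance matrix over $I$ of $[y(t)^T,\dots,y(t-P)^T]^T$ differs from its mean by $O_\prec(\delta)$ in operator norm.

(b) Let $A$ be a deterministic $d\times q$ filter of degree at most $P$, with $\|A\|_2\le C$ and $\|A\|_\infty\le B$. Let $M$ be deterministic with $\|M\|\le C$. Let $\xi$ be the centred version of $n^{-1}\sum_{t\in I}M\varphi_p(t)(Ay)(t)^T$. Then
$$E|\xi|^2\le CP/N,\qquad \operatorname{Var}|\xi|^2\le CB^2P/N^2 .$$

*Proof.* (a) Pad the $n+P$ samples involved with zeros and sum over all $t$, keeping the divisor $n$. This gives a block Toeplitz matrix $T$.

The norm of $T-ET$ is at most the supremum of its symbol, truncated at lag $P$. Each entry of that symbol is a centred quadratic form in $y$, whose matrix has squared Frobenius norm $O(P/n)$. Thus $\|T-ET\|\prec\delta$ by (A.1) and (A.2).

Padding adds two positive semidefinite matrices. The norm of each is at most $n^{-1}$ times the squared supremum of a Fourier sum of $P$ samples, which is $\prec P/N$. This proves (a). The argument uses only the upper bound on $F$, and it also gives $\|T\|\le b+O_\prec(\delta)$.

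(b) The first bound follows entry by entry from (A.3). For the second, put $e=Ay$, and regard $v=M^T\xi$ as a $d\times q$ filter. The derivative of $|\xi|^2$ in a direction $h$ is
$$\frac2n\sum_{t\in I}\big\{(vh)(t)^Te(t)+(vy)(t)^T(Ah)(t)\big\}.$$
Let $T_e$ be the zero-padded sample covariance matrix of $e$ on $I$, with $p$ lags. Let $G_p^I$ be the analogue of $G_p$ on $I$. By Cauchy–Schwarz,
$$\big|\nabla|\xi|^2\big|^2\le Cn^{-1}|\xi|^2\big(\|T_e\|+B^2\|G^I_p\|\big).$$
The proof of (a), applied to $y$ and to $e/B$, bounds the last bracket by $B^2(C+O_\prec(\delta))$. Now apply (A.1). ∎

Define
$$s_p^I=\frac1n\sum_{t\in I}\varphi_p(t)(A_py)(t)^T,\qquad Z_p^I=|\Sigma_p^{-1/2}s_p^I|^2,\qquad \pi_p^{(n)}=EZ_p^I .$$
Superscripts are omitted for the whole record. The normal equations give $Es_p^I=0$. By lemma B.1,
$$\pi_p^{(n)}\le CP/N,\qquad Z_p^I-\pi_p^{(n)}\prec B\sqrt P/N. \tag{B.1}$$

The least squares error is $G_p^{-1}s_p=O_\prec(\delta)$. Put $V_p^0=N^{-1}\sum_t|(A_py)(t)|^2$. Then, exactly,
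$$V_p=V_p^0-\operatorname{tr}s_p^TG_p^{-1}s_p,\qquad R_p=J_p+|\Sigma_p^{1/2}G_p^{-1}s_p|^2 .$$
Lemma B.1(a) now gives
$$V_p=V_p^0-Z_p+O_\prec(\delta^3),\qquad R_p=J_p+Z_p+O_\prec(\delta^3). \tag{B.2}$$

Finally, put $\Gamma_p=J_p-J_P$. By orthogonality, $\Gamma_p\ge a\|A_p-A_P\|_2^2$. Applying (A.3) to the rows of $A_p-A_P$ and $A_p+A_P$ gives
$$\Delta_p:=(V_p^0-J_p)-(V_P^0-J_P)\prec B\sqrt{\Gamma_p/N}. \tag{B.3}$$

**Lemma B.2.** Suppose that a criterion equals $V_p+2\pi_p+O_\prec(\zeta)$, where $\zeta\le CP/N$. Then its minimizer $\hat p$ satisfies
$$\operatorname{Reg}(\hat p)\prec\zeta':=\zeta+B\sqrt P/N+\delta^3 .$$

*Proof.* By (B.1) and (B.2), the criterion equals $R_p+\Delta_p+O_\prec(\zeta')$ plus a term independent of $p$. Also, $R_p=J_P+\Gamma_p+O_\prec(P/N)$ and $\zeta'\le CP/N$.

Comparing $\hat p$ with $P$ gives $\Gamma_{\hat p}\prec B\sqrt{\Gamma_{\hat p}/N}+P/N$. Since $B^2\le CP$, it follows that $\Gamma_{\hat p}\prec P/N$. A minimizer $p^*$ of $R_p$ also has $\Gamma_{p^*}\prec P/N$.

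By (B.3), both $\Delta_{\hat p}$ and $\Delta_{p^*}$ are $\prec B\sqrt P/N$. Comparing $\hat p$ with $p^*$ completes the proof. ∎

### Proof of theorem 3.1

For fixed $k$, lemma B.1 gives
$$W_j/m=s_p^{I_j}-G_p^{I_j}G_p^{-1}s_p=s_p^{I_j}-s_p+O_\prec(\delta^2).$$
Since $s_p$ is the average of the $s_p^{I_j}$,
$$kQ_p=\frac1k\sum_jZ_p^{I_j}-Z_p+O_\prec(\delta^3)=\pi_p^{(m)}-\pi_p+O_\prec(B\sqrt P/N+\delta^3). \tag{B.4}$$

It remains to compare $\pi_p^{(m)}$ with $\pi_p$. Introduce the seminorm
$$|h|_*^2=\sum_u\min(1,|u|/N)\,|h[u]|^2=\tfrac12\int K_N(\omega)\|h(\cdot+\omega)-h\|_2^2 .$$
The integral form shows that $|gh|_*\le\|g\|_\infty|h|_*+|g|_*\|h\|_\infty$. A trigonometric polynomial $g$ of degree at most $P$ has $|g|_*\le\delta\|g\|_2$. Assumption 3 gives $|F|_*\le CN^{-\alpha}$.

Use (A.3) with $A=A_p$ and $U=\Sigma_p^{-1/2}(\psi\otimes I_q)$, where $\psi=[z,\dots,z^p]^T$. Here $\|U\|_\infty\le C\sqrt P$. With $\tau=N^{-\alpha}+\delta$, the product rule yields
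$$|h_1|_*\le CP\tau,\qquad |h_2|_*\le C\tau,\qquad |h_3|_*\le C\sqrt P\,\tau .$$
As $|w_m(u)-w_N(u)|\le k\min(1,|u|/N)$, Cauchy–Schwarz gives
$$|m\pi_p^{(m)}-N\pi_p|\le CP(N^{-2\alpha}+\delta^2).$$
For $k=3$, the leading term in (B.4) is therefore $2\pi_p$, up to $O(PN^{-1-2\alpha}+\delta^4)$. Lemma B.2 applies. ∎

### Proof of theorem 3.2

Write $f=F$ and $f_n=K_n*f$. Let $g_p$ be (3.3) with $\Sigma_p,A_p$ in place of $G_p,\hat A_p$. It has degree at most $2P$, and $|g_p|\le CP|A_p|^2$. Hence
$$\|g_p\|_1\le CP,\qquad \|g_p\|_2\le CPB. \tag{B.5}$$

*Step 1: the penalty as an integral.* With $U=\Sigma_p^{-1/2}\psi$, (A.3) reads
$$N\pi_p=\int|U|^2f\cdot K_N*(|A_p|^2f)+\int(UA_p^*f)^T\,K_N*(UA_p^*f).$$
We move the polynomial factors outside the convolutions. A trigonometric polynomial $h$ of degree at most $P$ satisfies
$$\|h(\cdot+\omega)-h\|_2\le2\min(1,P|\omega|)\|h\|_2 .$$
Together with (A.4), this gives
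$$\|K_N*(|A_p|^2f)-|A_p|^2f_N\|_1\prec\delta^2,$$
$$\|K_N*(UA_p^*f)-UA_p^*f_N\|_2\prec\sqrt P\,\delta^2 .$$
Since $\|U\|_\infty^2\le CP$, taking real parts yields
$$N\pi_p=\int g_p\,f f_N+O_\prec(P\delta^2). \tag{B.6}$$

*Step 2: the statistic $\hat\Omega$.* We show that every deterministic real trigonometric polynomial $g$ of degree at most $4P$ satisfies
$$\int g\hat\Omega=\int g\,ff_N+O_\prec\big(\delta\|g\|_1+P^{-1/2}\|g\|_2\big). \tag{B.7}$$

The gradient of $\int g|Y_n|^4$ has norm at most $4\|g\|_2\|Y_n\|_\infty^3\prec\|g\|_2N^{3/2}$. By (A.1), the fluctuation of $\int g\hat\Omega$ is $\prec\|g\|_2\sqrt N/\ell\le P^{-1/2}\|g\|_2$.

For the mean we use
$$E|Y_n|^4=2(nf_n)^2+|EY_n^2|^2 .$$
The quantity $EY_n^2$ is the integral of $f$ against two Dirichlet kernels centred at $\pm\omega$. Therefore
$$|EY_n^2|\le C(\log n)\min(n,1/|\sin\omega|).$$
Its contribution to $\int gE\hat\Omega$ is $\prec\|g\|_\infty/\ell\le CN^{-1/2}\|g\|_2$.

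The remaining part of $E\hat\Omega$ factors as $v_\ell\bar f$, where
$$v_\ell=\frac{Nf_N-(N-\ell)f_{N-\ell}}\ell,\qquad \bar f=f_N+\frac{\ell(f_N-v_\ell)}{2N-\ell}.$$
The function $v_\ell$ is the average of the Fourier partial sums of $f$ of degrees $N-\ell,\dots,N-1$. Thus $\|v_\ell\|_\infty\le C\log N$, and $v_\ell[u]=f[u]$ for $|u|\le N-\ell$. In particular, $\|\bar f-f_N\|_\infty\prec\delta$.

Put $\ell'=\ell+4P\le CN\delta$. Then
$$f_N=(1-\ell'/N)f_{N-\ell'}+(\ell'/N)v_{\ell'} .$$
The polynomial $gf_{N-\ell'}$ has degree below $N-\ell$, so it is orthogonal to $v_\ell-f$. It follows that $\int g(v_\ell-f)f_N\prec\delta\|g\|_1$. This proves (B.7).

*Step 3: estimated weights.* Apply (B.7) to translates of $\mathcal V_{2P}$, whose $L^1$ and $L^2$ norms are $O(1)$ and $O(\sqrt P)$. With (A.2), this gives $\|\mathcal V_{2P}*\hat\Omega\|_\infty\prec1$.

We have $\|G_p^{-1}-\Sigma_p^{-1}\|\prec\delta$ and $\|\hat A_p-A_p\|_2\prec\delta$. Hence $\|\hat g_p-g_p\|_1\prec P\delta$. This difference has degree at most $2P$, so
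$$\int(\hat g_p-g_p)\hat\Omega=\int(\hat g_p-g_p)(\mathcal V_{2P}*\hat\Omega)\prec P\delta .$$
Combining this with (B.5)–(B.7), we obtain
$$C_3(p)=V_p+2\pi_p+O_\prec(B\sqrt P/N+\delta^3).$$
Lemma B.2 gives the regret bound.

*Step 4: the gain.* We use a known perturbation argument for orthogonal polynomials (see Denisov and Rush, 2017). Put $h=2f/(a+b)-1$, so that $\|h\|_\infty\le(b-a)/(b+a)<1$. The normal equations read $A_p=1-\Pi(hA_p)$.

By interpolation between $L^2$ and $L^4$, the norm of $\Pi$ on $L^r$ tends to 1 as $r\downarrow2$, uniformly in $p$. Hence $\|A_p\|_r\le C$ for some $r>2$. Writing $A_p=\mathcal V_P*A_p$ and using Hölder's inequality gives $\|A_p\|_\infty\le CP^{1/r}$. Take $\kappa=\frac12-\frac1r$. The last assertion of the theorem follows from assumption 2. ∎

### Systems that are nearly white at short lags

All the lower bounds use the following lemma. Put
$$\nu_n=\sum_uw_n(u)\operatorname{tr}c(u)\,\operatorname{tr}\big(Hc(u)H^T\big).$$

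**Lemma B.3.** Let $F^P=\sum_{|u|\le P}c(u)z^u$, and suppose that $\|F^P-I\|_\infty\prec\delta$. Then $B\le1+o(1)$, and
$$J_p=J_0-\sum_{u=1}^p|Hc(u)|^2+O_\prec(\delta^3),$$
$$\pi_p^{(n)}=\frac{p\,\nu_n}n+O_\prec(N^{-1}+\delta^3).$$
Consequently,
$$R_p-R_0=\frac{p\,\nu_N}N-\sum_{u=1}^p|Hc(u)|^2+O_\prec(\sqrt P/N+\delta^3). \tag{B.8}$$

*Proof.* The normal equations give $A_p=H-\Pi(A_p(F^P-I))$. By (A.4), $\|A_p-H\|_\infty\prec\delta$. The formula for $J_p$ follows from $\|\Sigma_p-I\|\prec\delta$.

Let $\xi$ be the centred version of $n^{-1}\sum_{t\in I}\varphi_p(t)(Hy)(t)^T$. By lemma B.1(a), $s_p^I=\xi+O_\prec(\delta^2)$. Hence $Z_p^I=|\xi|^2+O_\prec(\delta^3)$, and the same relation holds for the means.

Apply (A.3) with $U=\psi\otimes I_q$ and $A=H$. The first sum equals $p\nu_n$. The second equals
$$\iint K_n(\omega-\omega')\Big(\sum_{j=1}^pe^{ij(\omega+\omega')}\Big)\operatorname{tr}\big(HF(\omega)^TF(\omega')H^T\big),$$
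which is $O(\log P)$ by (A.4). Finally, (B.8) follows from (B.1) and (B.2). ∎

### Proof of theorem 4.1

For the constant rule, (B.2) gives $\operatorname{Reg}\le Z_P+O_\prec(\delta^3)$. Then (B.1) gives the upper bound. We turn to the lower bound.

*Step 1: two families of systems.* Put $n=\lceil LN\rceil+P$, $z_j=e^{2\pi ij/n}$ and $r^2=c_0N^{-2\alpha}$, where $c_0$ is a small constant.

For $0<j<n/2$, draw $D_j$ independently from the law of $D^{(1)}$ in family 1, and from that of $D^{(2)}$ in family 2. Place it in the upper left corner of a $q\times q$ zero matrix. Put $D_{n-j}=\bar D_j$, and let any remaining $D_j$ be zero. Define
$$F(z)=\big(1+\beta z^P+\beta z^{-P}\big)I+\frac1n\sum_{j=0}^{n-1}D_j\mathcal V_n(z/z_j),$$
where $\beta>0$ is determined by
$$d\beta^2=\Big(qd-\frac{\bar r^2}3\Big)\frac PN,\qquad \bar r^2=\min(d,2)\,\frac{r^2N}n .$$

The last term of $F$ is Hermitian and has real coefficients. For $|u|\le n$ they are
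$$c_D(u)=\frac1n\sum_jD_jz_j^{-u}.$$
The averages of $K_n(z/z_j)$ and $K_{2n}(z/z_j)$ over $j$ are at most 1 and 2. This term therefore has norm at most $5r$, and assumption 1 holds for small $c_0$ and large $N$.

The degree of $F$ is below $2n$, so
$$\sum_{u\neq0}|u|^{2\alpha}|c(u)|^2\le Cc_0+CP^{1+2\alpha}/N\le K .$$
Hoeffding's inequality and (A.2) give $\|F^P-I\|_\infty\prec\delta$ and $c_D(u)\prec N^{-1/2}$. Thus lemma B.3 applies, and the system belongs to $\mathcal S_\alpha$, except with probability smaller than any power of $1/N$.

*Step 2: the data laws coincide.* Let $v(t)\in\mathbb R^q$ be arbitrary vectors indexed by the $n$ observable instants, and put $\tilde v_j=\sum_tv(t)z_j^t$. Given $F$, the variance of $\sum_tv(t)^Ty(t)$ is a deterministic number, common to both families, plus
$$\frac2n\sum_{0<j<n/2}\tilde v_j^*D_j\tilde v_j .$$
By (4.2) and independence, this variance has the same law in both families. The characteristic function of the data is the expectation of $\exp(-\frac12\,\text{variance})$. Hence the data have exactly the same law in both families.

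*Step 3: the losses.* If $n$ does not divide $2u$, then $\sum_jz_j^{2u}=0$. It follows that
$$E|Hc_D(u)|^2=\frac{E|HD_1|^2}n+O(n^{-2}),$$
$$E\operatorname{tr}c_D(u)\operatorname{tr}\big(Hc_D(u)H^T\big)=\frac{E\operatorname{tr}D_1\operatorname{tr}(HD_1H^T)}n+O(n^{-2}).$$
For the exceptional lags, both expectations are $O(1/n)$.

The square root of $\sum_{u=1}^p|Hc_D(u)|^2$ is a seminorm of $(D_j)$. By Parseval's identity, its Lipschitz constant is $O(n^{-1/2})$. The same holds for the square root of the part of $\nu_N$ that is quadratic in $c_D$ in family 1. In family 2 that part vanishes, because $\operatorname{tr}D_j=0$. Using (A.5) and $\sum_uw_N(u)=N$, we find
$$\sum_{u=1}^p|Hc(u)|^2=\frac{\sigma p}N+d\beta^2\,1\{p=P\}+O_\prec(\sqrt P/N),$$
$$\nu_N=\nu+O_\prec(N^{-1/2}+\delta^2),$$
with the following constants:

| | $\sigma$ | $\nu$ |
|---|---|---|
| family 1 | $\bar r^2/3$ | $qd+2\bar r^2/3$ |
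| family 2 | $\bar r^2$ | $qd$ |

Insert these in (B.8). The restriction on $P$ makes the error smaller than $\bar r^2P/N$ by a power of $N$. Up to this error, $R_p\ge R_0$ for all $p<P$, and
$$R_P-R_0=\begin{cases}+\frac23\bar r^2P/N&\text{in family 1},\\[2pt] -\frac23\bar r^2P/N&\text{in family 2}.\end{cases}$$

With probability tending to one, the regret is therefore at least $\frac12\bar r^2P/N$ in family 1 if $\hat p=P$, and in family 2 if $\hat p<P$. By step 2, $\Pr(\hat p=P)$ is the same in both families. In one of them, the mean of $\min(1,\operatorname{Reg})$ is thus at least $(\frac14-o(1))\bar r^2P/N$. Systems outside $\mathcal S_\alpha$ contribute a negligible amount to this mean. ∎

### Proof of theorem 4.2

The upper bounds follow from theorems 3.1 and 3.2, because $\delta^3\le\sqrt P/N$.

We next prove that $\mathcal M_\alpha\ge c\sqrt P/N$ for every $q$. Consider
$$F_\beta=(1+\beta z^P+\beta z^{-P})I,\qquad \beta=O(\delta).$$
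These systems belong to $\mathcal S_\alpha$ for large $N$. For given data, let $R_p^\beta$ be the loss evaluated under $F_\beta$. Exactly,
$$R_p^\beta=\|\hat A_p\|_2^2\ge d=R_0^\beta\quad(p<P),$$
$$R_P^\beta=\|\hat A_P\|_2^2-2\beta X,\qquad X=-\operatorname{tr}\big(\hat A_P[P]H^T\big).$$

Generate the data with $\beta_0=\sqrt{qP/N}$. Lemma B.1(a) and (A.3) give $X=d\beta_0+O_\prec(\delta^2+N^{-1/2})$. Also, $\nu_N=qd+O(\delta^2)$. By (B.2) and lemma B.3,
$$R_P^{\beta_0}-d=Z_P-\pi_P+O_\prec(N^{-1}+\delta^3).$$
Here $\operatorname{Var}Z_P\le CP/N^2$ by lemma B.1. So there is a constant $\Lambda$ such that, with probability at least $0.9$,
$$|R_P^{\beta_0}-d|\le\Lambda\sqrt P/N\qquad\text{and}\qquad X\ge\tfrac34\beta_0 .$$

Put $\beta_\pm=\beta_0\pm\Lambda/\sqrt N$. On the event just described, the choice $P$ has regret at least $\Lambda\sqrt P/(2N)$ under $\beta_-$. Every other choice has at least this regret under $\beta_+$.

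The covariance matrices of the record under $\beta_\pm$ and $\beta_0$ differ by $O(\Lambda)$ in Frobenius norm, and their eigenvalues are near 1. The log likelihood ratios therefore have bounded means and variances. With $\beta_0$-probability at least $0.9$, both likelihood ratios exceed a constant $c>0$. Integrating over the intersection of the two events shows that the two expected regrets sum to at least $c\sqrt P/N$.

Now let $q\ge2$ and fix a small $\eta>0$. If $PN^{-2\alpha}\le N^\eta\sqrt P$, the bound just proved matches the stated rate up to $N^\eta$. Otherwise $N^{4\alpha+2\eta}\le P\le N^{1/2}$, which implies $P\le N^{1-4\alpha-2\eta}$. Then theorem 4.1 applies.

Finally, let $V_p'$ be the mean squared residual on an independent record. We have
$$\|\hat A_p\|_\infty\le B_0+O_\prec(\sqrt P\,\delta)\prec1,\qquad \|\hat A_p-\hat A_P\|_2\prec\sqrt{\Gamma_p}+\delta .$$
Conditionally on the first record, (A.3) gives
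$$(V_p'-R_p)-(V_P'-R_P)\prec\sqrt{\Gamma_p/N}+\sqrt P/N .$$
The comparisons in the proof of lemma B.2 then give $\operatorname{Reg}\prec\sqrt P/N$. ∎

### Proof of theorem 4.3

Take
$$F=\big(1+2\beta\cos P\omega+2\rho\cos(\lfloor3N/4\rfloor\omega)\big)I,\qquad d\beta^2=\gamma P/N .$$
Let $\rho=0$ in case (a), and let $\rho$ be a small positive constant in case (b). For fixed $\gamma$ and large $N$, lemma B.3 applies and $F\in\mathcal S_\alpha$.

Since $m\le N/2$, we have $\nu_m\to qd$, whereas $\nu_N\to\nu=qd(1+\rho^2/2)$. Let $\mathcal C$ be the criterion in question. By (B.2)–(B.4) and lemma B.3, uniformly in $p$ and up to $o(P/N)$ in probability,
$$R_p-R_0=\frac{\nu p-\gamma P\,1\{p=P\}}N,$$
$$\mathcal C(p)-\mathcal C(0)=\frac{(\lambda-\nu)p-\gamma P\,1\{p=P\}}N .$$
Here $\lambda=kqd-\nu$ for $C_2$, and $\lambda=2(kqd-\nu)/k$ for $C_1$. For Akaike's criterion $\lambda=2$, because $V_p\to1$ uniformly. In every case listed in the theorem, $\lambda\ne2\nu$.

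If $\lambda<2\nu$, choose $\gamma$ strictly between $\max(0,\lambda-\nu)$ and $\nu$. With probability tending to one, the rule selects $P$ and has regret at least $(\nu-\gamma-o(1))P/N$.

If $\lambda>2\nu$, choose $\gamma$ strictly between $\nu$ and $\lambda-\nu$. With probability tending to one, the rule rejects $P$ and has regret at least $(\gamma-\nu-o(1))P/N$. ∎

## REFERENCES

Arlot, S. (2008). V-fold cross-validation improved: V-fold penalization. arXiv:0802.0566.

Atanasov, A., J.A. Zavatone-Veth and C. Pehlevan (2024). Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607.

Bergmeir, C., R.J. Hyndman and B. Koo (2018). A note on the validity of cross-validation for evaluating autoregressive time series prediction. *Comput. Statist. Data Anal.* 120.

Burman, P. (1989). A comparative study of ordinary cross-validation, v-fold cross-validation and the repeated learning-testing methods. *Biometrika* 76.

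Burman, P., E. Chow and D. Nolan (1994). A cross-validatory method for dependent data. *Biometrika* 81.

Denisov, S. and K. Rush (2017). Orthogonal polynomials on the circle for the weight $w$ satisfying conditions $w,w^{-1}\in$ BMO. *Constr. Approx.* 46.

Deo, R.S. and W.W. Chen (2000). On the integral of the squared periodogram. *Stochastic Process. Appl.* 85.

Hsu, H.-L., C.-K. Ing and H. Tong (2019). On model selection from a finite family of possibly misspecified time series models. *Ann. Statist.* 47.

Ing, C.-K. and C.-Z. Wei (2005). Order selection for same-realization predictions in autoregressive processes. *Ann. Statist.* 33.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Janssen, P.H.M., P. Stoica, T. Söderström and P. Eykhoff (1987). Model structure selection for multivariable systems by cross-validation methods. EUT Report 87-E-176.

Letac, G. and H. Massam (2020). Gaussian approximation of Gaussian scale mixtures. *Kybernetika* 56.

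Li, J. (2026). The impossible trinity of time-series validation. arXiv:2609.29530.

Milhøj, A. (1981). A test of fit in time series models. *Biometrika* 68.

Pötscher, B.M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. *Econometrica* 70.

Shibata, R. (1980). Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. *Ann. Statist.* 8.

Stoica, P., P. Eykhoff, P. Janssen and T. Söderström (1986). Model-structure selection by cross-validation. *Int. J. Control* 43.

Takeuchi, K. (1976). Distribution of informational statistics and a criterion of model fitting. *Suri-Kagaku* 153.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.

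Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Zygmund, A. (1959). *Trigonometric Series.* Cambridge University Press.
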